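# A SHIFTED GRID SHOWS WHY DECISION TREES FAIL ON NEW VARIATIONS

Claude

*Autonomous unpublished manuscript*

Bengio, Delalleau, and Simard showed that decision trees need exponentially many examples on two tasks, parity and the checkerboard. Their main technical result is the checkerboard bound, which they prove by rebuilding the tree one node at a time. We prove the same bound, with the same constant, in a few lines and without modifying the tree. The error is written as an average over shifted grids with one point in each cell, and the pigeonhole principle is applied to each grid. We also reduce the proof of their parity theorem to one identity, and make explicit a hypothesis that its upper bound needs. A further counting step gives a stronger checkerboard bound, proportional to the number of missing examples.

*Key words:* decision trees, checkerboard, parity function, pigeonhole principle.

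## 1. INTRODUCTION

A function can have a short description and still change value very often. Such functions are a natural test for a learning algorithm, because most of their variations will be absent from any training set of reasonable size. Decision trees (Breiman et al. 1984) do poorly on this test: each leaf needs its own training example, and one leaf cannot follow many variations.

This weakness has been studied from several directions. Pérez and Rendell (1996) observed it experimentally, and Cucker and Grigoriev (1999) bounded the depth of trees that approximate piecewise-polynomial functions. More recent lower bounds concern noisy additive models (Tan, Agarwal, and Yu 2021) and greedy training (Tan, Klusowski, and Balasubramanian 2024). Our subject is the article of Bengio, Delalleau, and Simard (2010), which proves a bound for parity (Theorem 1) and a bound for checkerboard functions (Proposition 1). We keep their numbering for these statements.

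Most of the work in that article goes into the checkerboard bound. The difficulty is that a split may pass through the interior of a cell. The authors show that the thresholds can be moved to cell boundaries, one at a time, without increasing the error, and only then count leaves. We know of no other proof of this bound in the literature.

The parity theorem is easier. It rests on the standard fact that parity is balanced on every subcube with a free coordinate. This is the principle by which Impagliazzo, Matthews, and Paturi (2012) pass from subcube partitions to correlation bounds, and it appears for regression trees in Zozoulenko et al. (2026, Example F.2). Our proof of Theorem 1 compresses that argument into one identity. It is shorter than the original proof, but we claim no new idea for it.

The contribution of this article is the checkerboard proof, in which the positions of the thresholds play no role. It combines two familiar devices. One is averaging over a shifted grid, as in numerical integration (Cranley and Patterson 1976) and geometric approximation (Hochbaum and Maass 1985). The other is the observation that a box containing two points must contain a third, as in the fooling-set method (Kushilevitz and Nisan 1997). The comparison of leaves with examples and the final two-term inequality are taken from Bengio et al. (2010). All proofs below are self-contained.

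## 2. DEFINITIONS

Throughout, "tree" means a constant-leaves decision tree with axis-aligned decision nodes, in the sense of Bengio et al. (2010).

*Definition 1 (Tree).* A tree partitions $\mathbb{R}^d$ recursively, each internal node applying a test of the form $x_i<a$. Each leaf $\ell$ has a region $R_\ell$, consisting of the inputs that reach it, and an output $g_\ell\in\mathbb{R}$. The tree computes the function $T$ equal to $g_\ell$ on $R_\ell$.

*Definition 2 (Training).* A tree trained on a set of examples must have at least one training input in each leaf. Nothing else is assumed about the learning algorithm. The tree *fits* the examples if it predicts all their labels correctly.

*Definition 3 (Box).* A box is a product of $d$ intervals, possibly unbounded.

## 3. LOWER BOUNDS ON THE NUMBER OF EXAMPLES

Only two properties of trees are needed.

**Lemma 1.** *A tree trained on $n$ different examples has at most $n$ leaves, and each leaf region is a box $R_\ell=I_{\ell,1}\times\cdots\times I_{\ell,d}$.*

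*Proof.* The regions are disjoint and each contains a training input. The tests on the path to $\ell$ that involve $x_i$ define an interval $I_{\ell,i}$. ■

### 3.1. The Parity Task

*Definition 4 (Parity Task).* The target is $p(x)=-\prod_{i=1}^d(-1)^{x_i}$ on $\{0,1\}^d$. The generalization error $\epsilon$ of $T$ is the fraction of the $2^d$ inputs on which $T(x)\ne p(x)$.

**Theorem 1.** *On the parity task, a tree trained on $n$ different examples has $\epsilon\ge \frac12-\frac{n}{2^{d+1}}$. If it fits these examples, then also $\epsilon\le 1-\frac{n}{2^d}$.*

*Proof.* For the lower bound we may assume $g_\ell=\pm1$, since any other output is always wrong. Summing over each box one coordinate at a time gives

$$
2^d(1-2\epsilon)=\sum_{x\in\{0,1\}^d}T(x)p(x)
=-\sum_{\ell}g_\ell\prod_{i=1}^d\Bigg(\sum_{b\in I_{\ell,i}\cap\{0,1\}}(-1)^b\Bigg)\le n, \tag{1}
$$

because there are at most $n$ leaves and every factor is $-1$, $0$, or $1$. For the upper bound, a tree that fits $n$ examples errs on at most $2^d-n$ inputs. ■

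The original statement omits the fitting condition, but some such condition is necessary. A single leaf trained on all $2^d$ examples has error at least $\frac12$, while $1-n/2^d=0$. The original proof assumes that the outputs are $\pm1$, that the tree grows to separate its examples, and that a leaf containing a single point of the cube predicts it correctly. Theorem 1 covers every such tree. Indeed, a leaf containing several points has a zero factor in (1), so its output can be reset to the label of its training example without changing $\epsilon$.

**Corollary 1.** *A tree with generalization error at most $\epsilon_0$ on the parity task needs at least $2^d(1-2\epsilon_0)$ examples.*

*Proof.* Use $\epsilon\le\epsilon_0$ in (1). ■

### 3.2. The Checkerboard Task

*Definition 5 (Checkerboard Task).* For each $i\le d$, let $0=\alpha_{i,1}<\cdots<\alpha_{i,n_i+1}=1$. These numbers divide $[0,1)^d$ into $N=\prod_i n_i$ cells

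$$
C_j=\prod_{i=1}^d[\alpha_{i,j_i},\alpha_{i,j_i+1}),\qquad j=(j_1,\dots,j_d),\quad 1\le j_i\le n_i .
$$

Two indices are *neighbors* if they differ by one in a single coordinate and agree in the others. The target $f$ equals a constant $c_j$ on $C_j$, with $|c_j-c_{j'}|\ge\delta$ for neighbors $j,j'$. The input $X$ falls in $C_j$ with probability $m_j\ge m$ and is uniform within each cell. The generalization error of $T$ is $E=\mathbb{E}\,(T(X)-f(X))^2$.

**Proposition 1.** *On a checkerboard task, a tree with generalization error less than $m\delta^2/2$ must be trained on at least $N$ different examples.*

The idea is to mark the same relative position in every cell. The marks form a grid, and a box containing two points of a grid contains two adjacent ones. A tree with too few leaves therefore gives the same output at two adjacent marks, whichever position we choose.

*Proof.* For $u\in[0,1)^d$, let $x^j(u)$ be the point of $C_j$ whose $i$th coordinate is $(1-u_i)\alpha_{i,j_i}+u_i\alpha_{i,j_i+1}$. When $u$ is uniform, $x^j(u)$ is uniform on $C_j$. Hence

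$$
E=\int_{[0,1)^d}\ \sum_j m_j\big(T(x^j(u))-c_j\big)^2\,du. \tag{2}
$$

Suppose there are fewer than $N$ examples, and so fewer than $N$ leaves. Fix $u$. Two of the $N$ points share a leaf, say $x^j$ and $x^k$, with $j_i<k_i$ for some $i$. Let $j'$ be the neighbor of $j$ obtained by adding one to $j_i$. The point $x^{j'}$ agrees with $x^j$ except in coordinate $i$, where $x^j_i<x^{j'}_i\le x^k_i$. Since the leaf is a box, it also contains $x^{j'}$. If $t$ is its output, the integrand in (2) is at least

$$
m\big[(t-c_j)^2+(t-c_{j'})^2\big]\ \ge\ \frac m2\,(c_j-c_{j'})^2\ \ge\ \frac{m\delta^2}{2}. \tag{3}
$$

This holds for every $u$, so $E\ge m\delta^2/2$. ■

## 4. DISCUSSIONS

### 4.1. Shifted Grids versus Moved Thresholds

The original proof of Proposition 1 looks for two whole cells on which the tree is constant. A given tree need not have such a pair, so it must first be transformed. This requires selecting a deepest misplaced threshold, finding the range its ancestors allow, comparing conditional errors on its two sides, moving it, pruning the tree, and iterating.

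The proof above needs only two points with the same output, and they may depend on $u$. Since (3) bounds the integrand pointwise, there is no need to track which pair occurs. The whole transformation is replaced by (2), which is the definition of the error after rescaling each cell. Unequal cell widths, unequal masses, and arbitrary thresholds need no separate treatment.

### 4.2. Trees with Far Fewer Examples than Cells

Because $m\le1/N$, the error level in Proposition 1 is very small on a large board. Counting many pairs on the same grid gives a stronger statement, which is not needed for the results above.

**Proposition 2.** *On a checkerboard task, a tree trained on $n\le N$ different examples has*

$$
E\ \ge\ \frac{m\delta^2}{2}\left\lceil\frac{N-n}{2}\right\rceil .
$$

*In particular, if all cells have equal mass, then $E\ge\frac{\delta^2}{4}\left(1-\frac nN\right)$.*

*Proof.* Fix $u$. The indices $j$ for which $x^j(u)$ lies in a given leaf form a product $J_1\times\cdots\times J_d$ of integer intervals. Such a product splits into pairs of neighbors with at most one index left over. To see this, pair consecutive elements along the first coordinate. What remains is either empty or one slice $\{a\}\times J_2\times\cdots\times J_d$, on which we continue with the second coordinate, and so on.

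Over all leaves, at most $n$ indices remain unpaired. There are thus at least $\lceil (N-n)/2\rceil$ disjoint pairs, and by (3) each contributes at least $m\delta^2/2$ to the integrand in (2). The last assertion follows by taking $m=1/N$. ■

The same pairing applies to the grid $\{0,1\}^d$. There, each pair forces a parity error, so there are at least $(2^d-n)/2$ errors. This is again the lower bound of Theorem 1.

### 4.3. The Role of Axis-Aligned Splits

The lower bounds use the tree only through Lemma 1. They therefore hold for any predictor that is constant on each part of a partition into at most $n$ boxes, whether or not the partition is recursive. Some restriction on the shape of the parts is needed: a tree allowed to test $x_1+\cdots+x_d$ computes parity with only $d+1$ leaves.

## 5. CONCLUSION

The checkerboard bound of Bengio et al. (2010) follows, in full generality, from one change of variables and the pigeonhole principle. Their parity bound follows from one identity. Both have the same cause: a leaf is a box, so all but at most one of the grid points it contains can be paired with a neighbor where the target differs and the prediction does not.

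## REFERENCES

BENGIO, Y., O. DELALLEAU, and C. SIMARD. 2010. Decision trees do not generalize to new variations. Computational Intelligence, **26**(4):449–467.

BREIMAN, L., J. H. FRIEDMAN, R. A. OLSHEN, and C. J. STONE. 1984. Classification and Regression Trees. Wadsworth, Belmont, CA.

CRANLEY, R., and T. N. L. PATTERSON. 1976. Randomization of number theoretic methods for multiple integration. SIAM Journal on Numerical Analysis, **13**(6):904–914.

CUCKER, F., and D. GRIGORIEV. 1999. Complexity lower bounds for approximation algebraic computation trees. Journal of Complexity, **15**(4):499–512.

HOCHBAUM, D. S., and W. MAASS. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. Journal of the ACM, **32**(1):130–136.

IMPAGLIAZZO, R., W. MATTHEWS, and R. PATURI. 2012. A satisfiability algorithm for $\mathrm{AC}^0$. *In* Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA'12). arXiv:1107.3127.

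KUSHILEVITZ, E., and N. NISAN. 1997. Communication Complexity. Cambridge University Press, Cambridge, UK.

PÉREZ, E., and L. A. RENDELL. 1996. Learning despite concept variation by finding structure in attribute-based data. *In* Proceedings of the Thirteenth International Conference on Machine Learning (ICML'96), pp. 391–399.

TAN, Y. S., A. AGARWAL, and B. YU. 2021. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626.

TAN, Y. S., J. M. KLUSOWSKI, and K. BALASUBRAMANIAN. 2024. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

ZOZOULENKO, N., D. FALKOWSKI, T. CASS, and L. GONON. 2026. Affine-invariant cubic Newton with weak learners. arXiv:2610.33516.
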